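# HOW FAR THE POSITIVE-REAL CONDITION CAN BE RELAXED IN THE DISTRIBUTED EXTENDED STOCHASTIC GRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gan, Yan, Chen, and Liu proved that a distributed extended stochastic gradient algorithm identifies system and noise parameters when the matrix noise polynomial $C(z)$, shifted by a multiple of the step size, is strictly positive real. We determine how far this hypothesis can be relaxed for small step sizes. Let $\delta(C)$ be the best positivity margin of $SC(z)S^{-1}$ over constant invertible matrices $S$. If $\delta(C)>0$, the unmodified algorithm is strongly consistent for small step sizes under their remaining assumptions. If $C$ is stable and $\delta(C)<0$, then for any step sizes there are bounded, deterministic, persistently exciting inputs for which consistency has probability zero under bounded i.i.d. noise. This happens on every graph when there are at least as many regressors as outputs. With two or more regressors it happens on a suitable complete bipartite graph, whatever the number of outputs. We also show that cooperation itself can cause the failure. On every connected noncomplete graph there is a two-output model for which the algorithm fails almost surely, even when started at the true parameter. In the same model, isolated sensors started near that parameter succeed with probability tending to one as the step size decreases.

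**Key words.** distributed identification, stochastic gradient algorithm, colored noise, positive-real condition, nonconvergence, sensor network

**MSC codes.** 93B30, 93E12, 62L20, 93A16

## 1. Introduction.

Recursive identification under colored noise usually replaces the unobserved innovations by past residuals. The estimation error is then fed back through the inverse of the noise polynomial $C(z)$, and a strictly positive-real (SPR) condition is imposed to control this loop. For the stochastic gradient (SG) algorithm, conditions of this kind appear in Goodwin, Ramadge, and Caines [7] and in Chen and Guo [3].

Several recent papers weaken the other hypotheses of the theory. Gan and Liu [4] treated a distributed SG algorithm with white noise under cooperative excitation. Yao and Zhang [18] reduced the excitation needed by a single sensor, and Gan et al. [5] studied distributed estimation in models of growing dimension. Our starting point is the work of Gan, Yan, Chen, and Liu [6], which covers vector observations and colored noise over a network. Their algorithm has step sizes $\mu,\nu$, and their theorem requires $C(z)-\frac{\mu(1+4\nu)}2I$ to be SPR.

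For scalar outputs it has long been understood that positivity cannot simply be dropped. Ljung, Söderström, and Gustavsson [11] gave counterexamples for extended least squares. Ljung [10] explained the role of positive realness through the mean differential equation, and Riedle and Kokotović [14] found a frequency-domain instability criterion for slow adaptation. For several outputs a new question arises, because positive realness depends on the inner product chosen on the output space. Constant positive definite multipliers have been used to enlarge the class of passive plants in multivariable adaptive control [1, 9]. Those results give sufficient conditions for stability and describe when a multiplier exists. To our knowledge, it has not been shown that convergence of the SG algorithm requires one.

In this paper we answer this question for the algorithm of [6], in terms of the index $\delta(C)$ of Definition 4.1.

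1. The SPR assumption of [6] can be replaced by $\delta(C)>\mu(1+4\nu)/2$ (Theorem 4.3). The algorithm need not know the multiplier. This is the easier direction.
2. Every stable $C$ with $\delta(C)<0$ admits a counterexample that satisfies the other assumptions of [6], provided that there are at least two regressors or only one output (Theorem 4.4). In these cases the sign of $\delta(C)$ decides the small-step problem, apart from the boundary $\delta(C)=0$.
3. On every connected noncomplete graph, for a suitable two-output model, the coupling term of [6] turns locally convergent estimators into an almost surely inconsistent network (Theorem 4.6). An ordinary consensus term preserves local convergence in the same model.

The second result resembles the exactness of constant scalings for time-varying uncertainty [12, 16]. Here, however, we may choose only the inputs and the graph, and two regressors give a sensor access to few directions of the output space. We overcome this by making the network imitate one estimator with many regressors. This construction and the third result use the fact that the coupling in [6] is a weighted *square* of the Laplacian. Gregorio and Mugnolo [8] showed that the squared Laplacian of an unweighted connected graph obeys a maximum principle only if the graph is complete. Tu and Sayed [17] showed that consensus can destabilize stable constant-gain filters. For symmetric weights their mechanism is an overshoot of the update, whereas ours has vanishing gains and persists for every $\mu$.

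Nonconvergence to unstable equilibria is a classical topic in stochastic approximation [13]. Our recursion has memory, and its mean equation is periodic in $\log k$, so we prove the required statement directly.

Section 2 collects preliminaries, and section 3 describes the model and the algorithm. Section 4 contains the main results and the constructions. The longer stochastic arguments are in section 5, followed by examples in section 6 and concluding remarks in section 7.

## 2. Preliminaries.

### 2.1. Matrix theory.

The imaginary unit is $\mathrm j$. For a matrix $A$, we write $A^\top$ for its transpose, $A^*$ for its conjugate transpose, $\operatorname{Re}A$ for its entrywise real part, and $\operatorname{He}A=(A+A^*)/2$. Estimation errors carry the Frobenius norm, and linear maps carry the induced norm. An $n\times n$ matrix $M$ acts on a tuple $\mathbf E=(E^1,\dots,E^n)$ by $(M\mathbf E)^i=\sum_{i'}M_{ii'}E^{i'}$.

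A real square matrix is *dominant* if each diagonal entry exceeds the sum of the absolute values of the other entries in its row. Dominant matrices form an open convex cone, and their eigenvalues have positive real parts.

The *monodromy* of a periodic linear differential equation is its transition map over one period. The equation is *unstable* if this map has an eigenvalue of modulus greater than one. Instability persists under perturbations that are small in $L^1$ over a period.

We use the following standard averaging estimate.

**Lemma 2.1.** *Let the matrices $J_k$ and the measurable matrix function $\bar J(\tau)$ have norm at most $K$. Let $k'\le k''\le Kk'$ and $\varepsilon\ge1/k'$, and suppose that*
$$\Big\|\sum_{t=k'}^{k-1}\frac{J_t}t-\int_{\log k'}^{\log k}\bar J(\tau)\,d\tau\Big\|\le\varepsilon,\qquad k'\le k\le k''.$$
*Then the transition matrix of $Z_{k+1}=(I+J_k/k)Z_k$ from $k'$ to $k''$ differs by $O(\varepsilon)$ from that of $\dot Z=\bar JZ$ from $\log k'$ to $\log k''$. The implied constant depends only on $K$.*

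*Proof.* Let $\Pi_t$ be the discrete transition from $k'$ to $t$, and let $\Phi_t$ be the continuous transition from $\log t$ to $\log k''$. The difference telescopes to
$$\sum_{t=k'}^{k''-1}\Phi_{t+1}\Big[\frac{J_t}t-\int_{\log t}^{\log(t+1)}\bar J\,d\tau+O(t^{-2})\Big]\Pi_t.$$
The norms and total variations of $\Phi_t$ and $\Pi_t$ are bounded in terms of $K$. Summation by parts finishes the proof. ∎

### 2.2. Graph theory.

The graph $\mathcal G$ has $n\ge1$ nodes and a symmetric stochastic weight matrix $\mathcal A$ with positive diagonal. Two distinct nodes are adjacent when their weight is positive. The Laplacian $\mathcal L=I-\mathcal A$ satisfies $0\le\mathcal L\le2I$. If $\mathcal G$ is connected, the kernel of $\mathcal L$ is spanned by the all-ones vector $\mathbf 1$. In that case $\mathcal A^Q$ is entrywise positive whenever $Q$ is at least the diameter $D(\mathcal G)$.

### 2.3. Stochastic processes.

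**Lemma 2.2** (see [15]). *Let $V_k,a_k,b_k$ be nonnegative and adapted to $\{\mathscr F_k\}$. If $\mathbb E(V_{k+1}\mid\mathscr F_k)\le V_k-a_k+b_k$ and $\sum b_k<\infty$ a.s., then almost surely $V_k$ has a finite limit and $\sum a_k<\infty$.*

## 3. Problem formulation.

### 3.1. System description.

Sensor $i$ observes
$$y^i_{k+1}=\theta_0^\top\phi^i_k+C(z)\omega^i_{k+1},\qquad C(z)=I+C_1z+\dots+C_rz^r,\quad k\ge0.\tag{3.1}$$
Here $y^i_k,\omega^i_k\in\mathbb R^d$, $\phi^i_k\in\mathbb R^p$, $r\ge1$, $z$ is the backward shift, and $\omega^i_k=0$ for $k\le0$. The unknown parameter and the ideal regressor are
$$\theta^\top=[\theta_0^\top,C_1,\dots,C_r],\qquad\varphi^{0,i}_k=\operatorname{col}\{\phi^i_k,\omega^i_k,\dots,\omega^i_{k-r+1}\}\in\mathbb R^m,$$
where $m=p+dr$.

We call $C$ *stable* if $\det C(z)\ne0$ for $|z|\le1$. In that case $H(z)=C(z)^{-1}=\sum_{s\ge0}H_sz^s$ has geometrically decaying coefficients. We abbreviate $H(e^{\mathrm j\lambda})$ to $H[\lambda]$.

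### 3.2. Distributed extended SG algorithm.

Fix $\mu,\nu\in(0,1)$, an integer $Q\ge1$, and deterministic initial estimates. With $\hat\omega^i_k=0$ for $k\le0$, Algorithm 3.1 of [6] computes
$$\varphi^i_k=\operatorname{col}\{\phi^i_k,\hat\omega^i_k,\dots,\hat\omega^i_{k-r+1}\},\qquad\hat\omega^i_{k+1}=y^i_{k+1}-(\hat\theta^i_k)^\top\varphi^i_k,$$
$$r^i_k=1+\sum_{t=1}^k\|\varphi^i_t\|^2,\qquad X_k=\operatorname{diag}\Big(\mathcal A^Q\operatorname{col}_i\big\{\|\varphi^i_k\|^2/r^i_k\big\}\Big),$$
$$\hat\theta^i_{k+1}=\hat\theta^i_k+\frac\mu{r^i_k}\varphi^i_k(\hat\omega^i_{k+1})^\top-\mu\nu\sum_{i'}(\mathcal LX_k\mathcal L)_{ii'}\hat\theta^{i'}_k.\tag{3.2}$$

Put $E^i_k=(\theta-\hat\theta^i_k)^\top$ and $\zeta^i_k=\hat\omega^i_k-\omega^i_k$. Substitution gives, as in [6, (5.1) and (5.4)],
$$C(z)\zeta^i_{k+1}=E^i_k\varphi^i_k,\tag{3.3}$$
$$E^i_{k+1}=E^i_k-\frac\mu{r^i_k}(\zeta^i_{k+1}+\omega^i_{k+1})(\varphi^i_k)^\top-\mu\nu(\mathcal LX_k\mathcal L\,\mathbf E_k)^i.\tag{3.4}$$
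The algorithm is *strongly consistent* if $\mathbf E_k\to0$ a.s.

## 4. The main results.

### 4.1. Assumptions.

The first three assumptions are the hypotheses of [6, Theorem 4.10] on the graph and the signals.

*Assumption* 4.1. The graph is connected and $Q\ge D(\mathcal G)$.

*Assumption* 4.2. The signals $\phi^i_k,\omega^i_k$ are adapted to a filtration $\{\mathscr F_k\}$. Almost surely, $\mathbb E(\omega^i_{k+1}\mid\mathscr F_k)=0$ and $\sup_k\mathbb E(\|\omega^i_{k+1}\|^2\mid\mathscr F_k)<\infty$.

*Assumption* 4.3. Let $r^{0,i}_k=1+\sum_{t=1}^k\|\varphi^{0,i}_t\|^2$ and $R_k=\max_ir^{0,i}_k$. Almost surely, $R_k\to\infty$, $R_k=O(R_{k-1})$, $R_k=O(\min_ir^{0,i}_k)$, and the condition number of
$$\frac nmI+\sum_{i=1}^n\sum_{t=1}^k\varphi^{0,i}_t(\varphi^{0,i}_t)^\top$$
is $O((\log R_k)^{1/3})$.

**Definition 4.1.** *The positivity index of $C$ is*
$$\delta(C)=\sup_S\ \min_{|z|=1}\ \lambda_{\min}\big(\operatorname{He}(SC(z)S^{-1})\big),$$
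*where $S$ ranges over real invertible matrices. The index $\delta(H)$ is defined in the same way.*

*Remark* 4.1. Setting $P=S^\top S$ shows that $\delta(C)>\delta$ if and only if some real $P>0$ satisfies $PC+C^*P>2\delta P$ on the unit circle. The SPR assumption of [6] is the case $P=I$, $\delta=\mu(1+4\nu)/2$. Averaging over the circle gives $\delta(C)\le1$. For $s\ge0$ we have $\delta(I+s(C-I))=1-s(1-\delta(C))$, so each ray from $I$ contains at most one polynomial of index zero.

Our counterexamples use much more special signals.

*Assumption* 4.4. The entries of all $\omega^i_k$, $k\ge1$, are i.i.d. and bounded, with mean zero and variance one.

**Definition 4.2.** *Deterministic inputs are slowly switched if $\phi^i_k=f_i(\log k,k)$ for $k\ge1$, where the functions $f_i(\tau,k)$ have the following properties. In $\tau\in\mathbb R$ they are right-continuous step functions with a common period $T$. In $k\in\mathbb Z$ they have a common period $N_0$. Finally, $\Gamma^i_0(\tau)>0$ for all $i$ and $\tau$, where*
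$$\Gamma^i_s(\tau)=\frac1{N_0}\sum_{k=1}^{N_0}f_i(\tau,k-s)f_i(\tau,k)^\top.$$

*Remark* 4.2. Such inputs are bounded. Under Assumption 4.4, the strong law of large numbers shows that the eigenvalues of $k^{-1}\sum_{t\le k}\varphi^{0,i}_t(\varphi^{0,i}_t)^\top$ eventually lie between two positive constants. Thus Assumptions 4.2 and 4.3 hold, and every sensor is persistently excited on its own.

### 4.2. Convergence and nonconvergence results.

**Theorem 4.3.** *Under Assumptions 4.1–4.3, the algorithm is strongly consistent if $\delta(C)>\mu(1+4\nu)/2$.*

The proof is in subsection 5.1. The next theorem is our main result.

**Theorem 4.4.** *Let $C$ be stable with $\delta(C)<0$, let $\mu,\nu\in(0,1)$, and let Assumption 4.4 hold.*

(i) *If $p\ge d$, there are slowly switched inputs such that, on every graph,*
$$\mathbb P\big(\hat\theta^i_k\to\theta\text{ for all }i\big)=0\tag{4.1}$$
*for every $\theta_0$, every $Q$, and all initial estimates. This includes the case of a single sensor.*

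(ii) *If $p\ge2$ and $d$ is arbitrary, there are a weighted complete bipartite graph and slowly switched inputs for which* (4.1) *holds for every $\theta_0$, every $Q$, and all initial estimates.*

These theorems and Remark 4.2 give the following characterization.

**Corollary 4.5.** *Let $p\ge\min\{d,2\}$ and $\nu\in(0,1)$, and let $C$ be stable with $\delta(C)\ne0$. There exists $\mu\in(0,1)$ for which Assumptions 4.1–4.3 always imply strong consistency if and only if $\delta(C)>0$. In that case every sufficiently small $\mu$ has this property.*

The last theorem shows that the coupling alone can be responsible for the failure.

**Theorem 4.6.** *Let $\mathcal G$ be connected and not complete, let $d=2$ and $p=1$, and let Assumption 4.4 hold. There is a stable polynomial $C$, depending only on $\mathcal A$, with the following properties for every $\nu\in(0,1)$.*

(i) *There are periodic sinusoidal inputs of a common positive amplitude such that* (4.1) *holds for every $\mu$, $Q$, $\theta_0$, and all initial estimates.*

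(ii) *Replace $\mathcal LX_k\mathcal L$ in* (3.2) *by $0$ (isolated sensors) or by $X_k\mathcal L$ (ordinary consensus). Let each sensor have any periodic input that is not identically zero, for instance the one in* (i). *Then there is $\varepsilon_0>0$ such that, whenever $\|\mathbf E_0\|\le\varepsilon_0$,*
$$\lim_{\mu\downarrow0}\ \mathbb P\big(\hat\theta^i_k\to\theta\text{ for all }i\big)=1.$$

### 4.3. The mean equation and the constructions.

For stable $C$ and slowly switched inputs, define
$$q_i(\tau)=dr+\operatorname{Tr}\Gamma^i_0(\tau),\qquad\rho_i(\tau)=\int_0^\infty e^{-u}q_i(\tau-u)\,du,$$
$$X(\tau)=\operatorname{diag}\big(\mathcal A^Q\operatorname{col}_i\{q_i/\rho_i\}\big),\qquad\mathcal H_i(\tau)B=\sum_{s\ge0}H_sB\,\Gamma^i_s(\tau).$$
The *mean equation* for the errors $B^i\in\mathbb R^{d\times p}$ in the system parameters is the $T$-periodic equation
$$\frac{dB^i}{d\tau}=-\frac\mu{\rho_i(\tau)}\mathcal H_i(\tau)B^i-\mu\nu\big(\mathcal LX(\tau)\mathcal L\,\mathbf B\big)^i.\tag{4.2}$$
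The next two lemmas connect the constructions to the algorithm. They are proved in section 5.

**Lemma 4.7.** *Let $C$ be stable, let the inputs be slowly switched, and let Assumption 4.4 hold. If* (4.2) *is unstable, then* (4.1) *holds for all initial estimates.*

**Lemma 4.8.** *Let $p=1$, let $C$ be stable, and let Assumption 4.4 hold. If $\operatorname{Re}H[\lambda]$ is dominant for every $\lambda$, then the conclusion of Theorem 4.6*(ii) *holds.*

We first convert the absence of a multiplier into an unstable periodic equation. The separation step below is the usual duality argument for linear matrix inequalities; see [2]. Put $\Lambda=\{\lambda\in\pi\mathbb Q:0<|\lambda|<\pi\}$.

**Lemma 4.9.** *Let $C$ be stable with $\delta(C)<0$. There are finitely many $\lambda_l\in\Lambda$ with distinct absolute values, vectors $b_l\in\mathbb C^d$, and $\{0,1\}$-valued right-continuous step functions $\chi_l$ with a common period $T_0$, such that*
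$$\dot W=-\sum_l\chi_l(t)\operatorname{Re}\big(H[\lambda_l]Wb_lb_l^*\big),\qquad W\in\mathbb R^{d\times d},\tag{4.3}$$
*is unstable.*

*Proof. Step 1: $\delta(H)<0$.* Suppose otherwise. Then for each $\varepsilon\in(0,1)$ some $\tilde H=SHS^{-1}$ satisfies $\operatorname{He}\tilde H\ge-\varepsilon I$ on the circle. For $s\ge1$, the matrix $\tilde H_s$ is a Fourier coefficient of $2(\operatorname{He}\tilde H+\varepsilon I)\ge0$, whose mean trace is at most $4d$. Hence $\|\tilde H_s\|\le4d$.

The coefficients of $\tilde C=SCS^{-1}$ satisfy $\tilde C_s=-\sum_{t=1}^s\tilde H_t\tilde C_{s-t}$. Therefore $\|\tilde C\|\le K$ on the circle, where $K$ depends only on $d$ and $r$. It follows that
$$\operatorname{He}\tilde C=\tilde C^*(\operatorname{He}\tilde H)\tilde C\ge-\varepsilon K^2I.$$
Letting $\varepsilon\to0$ contradicts $\delta(C)<0$.

*Step 2: separation.* Fix $0<\varepsilon<-\delta(H)$. Consider the compact set of real symmetric matrices
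$$\operatorname{Re}(vv^*),\qquad\operatorname{Re}\operatorname{He}\big((H[\lambda]+\varepsilon I)vv^*\big),$$
where $v$ is a unit vector of $\mathbb C^d$ and $\lambda\in[-\pi,\pi]$. Its convex hull contains zero. Otherwise a strictly separating real symmetric matrix $P$ would satisfy $P>0$ and $PH+H^*P>-2\varepsilon P$ on the circle, contrary to the choice of $\varepsilon$.

Matrices of the first kind have trace one, so a convex combination equal to zero must involve the second kind. Absorbing the weights into the vectors, we obtain a nonempty finite family $(\lambda_l,v_l)$ with $v_l\ne0$ such that
$$G:=-\sum_l\operatorname{Re}(H[\lambda_l]v_lv_l^*),\qquad R:=\frac{G+G^\top}2\ge\varepsilon\sum_l\operatorname{Re}(v_lv_l^*).$$
The real and imaginary parts of each $v_l$ lie in the range of $R$. Hence $G$ vanishes on $\ker R$, and so does $G^\top=2R-G$. The ranges of $G$ and $G^\top$ therefore lie in the range of $R$.

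*Step 3: a rotating frame.* Let $W_0=R^{1/2}\ne0$, with pseudoinverse $W_0^+$. Put $b_l=W_0^+v_l$ and $\Xi=\frac12W_0^+(G-G^\top)W_0^+$, and define
$$\mathcal T(U)=-\sum_l\operatorname{Re}(H[\lambda_l]Ub_lb_l^*)-U\Xi.$$
The range inclusions give
$$\mathcal T(W_0)=GW_0^+-\tfrac12(G-G^\top)W_0^+=RW_0^+=W_0.$$
Perturb $\Xi$ slightly within the real skew-symmetric matrices so that its eigenvalues belong to $\mathrm j\mathbb Q$. Then $e^{T_0\Xi}=I$ for some $T_0>0$, and $\mathcal T$ still has an eigenvalue with positive real part.

If $\dot U=\mathcal T(U)$, then $W=Ue^{t\Xi}$ solves
$$\dot W=-\sum_l\operatorname{Re}\big(H[\lambda_l]Wb_l(t)b_l(t)^*\big),\qquad b_l(t)=e^{-t\Xi}b_l.$$
This equation has monodromy $e^{T_0\mathcal T}$, so it is unstable. Approximate each $b_l(t)$ uniformly by a periodic step function, and give each step its own index. Then move the frequencies slightly so that they lie in $\Lambda$ and have distinct absolute values. Both changes preserve instability. ∎

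*Proof of Theorem* 4.4(i). Take the data of Lemma 4.9, and pad each $b_l$ with zeros to length $p$. Let $v_k=\sqrt2\operatorname{col}\{\cos k\lambda'_1,\dots,\cos k\lambda'_p\}$, where the $\lambda'_c\in\Lambda$ are positive, distinct, and different from all $|\lambda_l|$. For small $h>0$ put $\kappa=\mu h/(dr)$, and give every sensor the input
$$f(\tau,k)=\sqrt{2h}\sum_l\chi_l(\kappa\tau)\operatorname{Re}(b_le^{-\mathrm jk\lambda_l})+hv_k.$$
Distinct frequencies are orthogonal, so $\Gamma_0\ge h^2I$ and
$$\Gamma_s=h\sum_l\chi_l\operatorname{Re}(e^{\mathrm js\lambda_l}b_lb_l^*)+O(h^2),\qquad\rho_i=dr+O(h).$$

The subspace $B^1=\dots=B^n$ is invariant under (4.2), and the coupling vanishes on it. In the time $t=\kappa\tau$, the restricted equation is an $O(h)$ perturbation of (4.3) on the first $d$ columns and of the zero equation on the others. It is therefore unstable for small $h$, and Lemma 4.7 applies. ∎

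For part (ii), large groups of almost unexcited sensors will store the columns of $W$. A fixed number of other sensors will read and modify linear combinations of those columns.

*Proof of Theorem* 4.4(ii). *Step 1: real weights.* Put $D=2d$ and $\hat b=\operatorname{col}\{\operatorname{Re}b,\operatorname{Im}b\}\in\mathbb R^D$. Direct calculation gives
$$[W,\mathrm jW]\big(\hat b\hat b^\top+\widehat{\mathrm jb}\,\widehat{\mathrm jb}^\top\big)=[Wbb^*,\mathrm jWbb^*].$$
Replace each pair $(\lambda,b)$ in (4.3) by the four pairs $(\lambda,b)$, $(\lambda,\mathrm jb)$, $(-\lambda,\bar b)$, $(-\lambda,\mathrm j\bar b)$, keeping the same $\chi$. For each new pair let $\beta$ be its vector with a hat, divided by $\sqrt2$. After relabeling we obtain
$$\dot V=-\sum_{l=1}^L\chi_l(t)H[\lambda_l]V\beta_l\beta_l^\top,\qquad V\in\mathbb C^{d\times D},\quad\beta_l\in\mathbb R^D.\tag{4.4}$$
Since $H[-\lambda]=\overline{H[\lambda]}$, the real subspace $\{[W,\mathrm jW]:W\text{ real}\}$ is invariant, and (4.4) reduces to (4.3) on it. Thus (4.4) is unstable. By rescaling the vectors and time, we may assume that all entries satisfy $|\beta_{lc}|\le1/(2D)$.

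*Step 2: the graph.* Let $N$ be large and put $h=N^{-1/2}$. The graph has *probe nodes* $(l,\sigma)$ and *storage nodes* $(c,\sigma',a)$, where
$$1\le l\le L,\qquad1\le c\le D,\qquad1\le a\le N,\qquad\sigma,\sigma'\in\{-1,1\}.$$
Join each probe node to each storage node with the positive weight
$$\frac1{4N}\Big(\frac1D+\sigma\sigma'\beta_{lc}\Big).$$
These weights sum to $1/2$ at a probe node and to $L/(2DN)<1$ at a storage node. Put the remaining mass on the diagonal.

*Step 3: the inputs.* Let
$$v_k(\lambda)=\sqrt2\operatorname{col}\{\cos k\lambda,\sin k\lambda,\cos k\lambda'_3,\dots,\cos k\lambda'_p\},$$
with auxiliary frequencies as in part (i). Put $\kappa=\mu h^3/(dr)$. The probe nodes $(l,\pm1)$ receive
$$f(\tau,k)=\big(h\chi_l(\kappa\tau)+h^4\big)^{1/2}v_k(\lambda_l),$$
and all storage nodes receive $h^2v_k(\lambda_1)$. These inputs are slowly switched, with $T=T_0/\kappa$. Moreover, $\rho_i=dr+O(h)$ and $X(\tau)=I+O(h)$, uniformly in $\tau$ and $Q$.

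Identify a matrix $B=[B_1,B_2,0,\dots,0]$ with $B_1+\mathrm jB_2\in\mathbb C^d$. For the input $\sqrt\alpha\,v_k(\lambda)$, right multiplication by $\Gamma_s$ becomes multiplication by $\alpha e^{\mathrm js\lambda}$. Hence $\mathcal H_i$ preserves such matrices and acts on them as $\alpha H[\lambda]$.

*Step 4: an invariant subspace.* Consider configurations with value $\sigma u_l$ at $(l,\sigma)$ and $\sigma'w_c$ at $(c,\sigma',a)$, where $u_l,w_c\in\mathbb C^d$. Reversing all signs, or permuting the index $a$, preserves the weights and the inputs. These configurations therefore form an invariant subspace of (4.2), whose dimension does not depend on $N$.

With $W=[w_1,\dots,w_D]$ and $e_l=u_l-W\beta_l$, the Laplacian acts by
$$\mathcal L:\ \big((u_l)_l,W\big)\longmapsto\Big(\big(\tfrac12e_l\big)_l,\ \frac{h^2}2\Big(\frac LDW-\sum_lu_l\beta_l^\top\Big)\Big).$$
Let $x_l(\tau)$ be the entry of $X(\tau)$ at $(l,\pm1)$, and let $y=\|(u,W)\|$. Applying this formula twice, we can write (4.2) as
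$$\dot u_l=-\frac{\mu h}{dr}\chi_l(\kappa\tau)H[\lambda_l]u_l-\frac{\mu\nu}4x_le_l+O(h^2y),$$
$$\dot W=\frac{\mu\nu h^2}4\sum_lx_le_l\beta_l^\top+O(h^4y).$$

*Step 5: the limit $N\to\infty$.* Put $V=W+h^2\sum_lu_l\beta_l^\top$. For small $h$, the pair $(V,e)$ is a system of coordinates, and its norm is comparable to $y$ uniformly in $h$. The terms containing $x_l$ cancel in $\dot V$. Since $u_l=V\beta_l+e_l+O(h^2y)$, we get
$$\dot V=-\kappa\sum_l\chi_l(\kappa\tau)H[\lambda_l]V\beta_l\beta_l^\top+\kappa\,O(\|e\|+h\|V\|),$$
$$\dot e=-\frac{\mu\nu}4e+O(h)(\|V\|+\|e\|).$$
For small $h$ the second equation yields
$$\|e(\tau)\|\le\exp(-\mu\nu\tau/8)\|e(0)\|+O(h)\sup_{[0,\tau]}\|V\|.$$
Insert this in the first equation and apply Gronwall's inequality on $[0,T_0/\kappa]$. For initial data of norm at most one, $V$ stays bounded and differs by $O(h)$ from the solution of (4.4) at time $\kappa\tau$. Also $e(T)=O(h)$.

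The monodromy on our subspace therefore tends to $\operatorname{diag}\{\mathcal M_0,0\}$ uniformly in $Q$, where $\mathcal M_0$ is the monodromy of (4.4). Thus (4.2) is unstable for large $N$, and Lemma 4.7 applies. ∎

*Proof of Theorem* 4.6. *Step 1: dominant matrices that are destabilized by $M=\mathcal L^2$.* Choose nodes $a,b$ at distance two. Then $M_{ab}>0$. With $e_a,e_b$ denoting coordinate vectors, put $y=-e_b+\varepsilon(2e_a-\mathbf 1)$. For small $\varepsilon>0$,
$$y_a>0,\qquad y_i<0\quad(i\ne a),\qquad(My)_a=-M_{ab}+2\varepsilon M_{aa}<0.$$
The range of $M$ is $\mathbf 1^\perp$. We can therefore choose $w$ with $(Mw)_a=-(My)_a/2$ and $(Mw)_i<0$ for $i\ne a$. Adding a constant to $w$ makes all the vectors
$$x_i=(w_i+y_i,\ w_i)^\top$$
positive. The two entries of each $x_i$ are distinct, and $\sum_{i'}M_{ii'}x_{i'}$ is negative in the position of the larger entry. Hence, for small $\gamma>0$, the vector $u_i=-\sum_{i'}M_{ii'}x_{i'}-\gamma x_i$ is positive in that position.

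There is a triangular dominant matrix $A_i$ with $A_ix_i=u_i$. Indeed, if $x^{(1)}>x^{(2)}>0$ and $u^{(1)}>0$, take
$$A=\begin{bmatrix}u^{(1)}/x^{(1)}&0\\(u^{(2)}-tx^{(2)})/x^{(1)}&t\end{bmatrix}$$
with $t$ large. The other case is symmetric. Consequently,
$$-\gamma\ \text{ is an eigenvalue of }\ \operatorname{diag}\{A_i\}+M\otimes I_2.\tag{4.5}$$

*Step 2: the noise polynomial.* Fix $c>\max\{1,1/\gamma\}$ and distinct positive $\lambda_1,\dots,\lambda_n\in\Lambda$. For $0<\varrho<1$ let
$$g(z)=\frac{(1-\varrho)z}{1-\varrho z},\qquad G_\varrho(z)=I+c\sum_i\big(g(ze^{-\mathrm j\lambda_i})+g(ze^{\mathrm j\lambda_i})\big)A_i.$$
Then $G_\varrho$ has real coefficients and $G_\varrho(0)=I$. The function $g$ maps the closed unit disc onto the disc with diameter $[-\frac{1-\varrho}{1+\varrho},1]$, and $g(1)=1$. As $\varrho\uparrow1$, it tends to zero uniformly on the unit disc outside any neighborhood of $1$.

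It follows that $G_\varrho(e^{\mathrm j\lambda_i})\to I+cA_i$. Also, uniformly for $|z|\le1$, the distance from $G_\varrho(z)$ to the compact set
$$\{I+c\xi A_i:\ |\xi|\le1,\ \operatorname{Re}\xi\ge0,\ 1\le i\le n\}$$
tends to zero. Each member of this set has dominant real part. Each is invertible, because the eigenvalues of $A_i$ are positive.

Take $\varrho$ close to one, so that $G_\varrho^{-1}$ is analytic near the closed disc. Let $C$ be its Taylor polynomial of sufficiently high order $r$. Then $C$ is stable and $\operatorname{Re}H[\lambda]$ is dominant for all $\lambda$. Moreover, $H[\lambda_i]$ is as close to $I+cA_i$ as we wish. Lemma 4.8 now gives (ii).

*Step 3: the inputs.* Take $\phi^i_k=\sqrt{2\alpha}\cos k\lambda_i$, where $\alpha/(\alpha+2r)=\nu/c$. Then $\rho_i=\alpha+2r$, $X=I$, and (4.2) becomes
$$\dot{\mathbf B}=-\mu\nu\big[\operatorname{diag}\{c^{-1}\operatorname{Re}H[\lambda_i]\}+M\otimes I_2\big]\mathbf B.$$
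By (4.5), the bracket has an eigenvalue close to $1/c-\gamma<0$. The bracket does not involve $\mu$, $\nu$, or $Q$, so Lemma 4.7 gives (i). ∎

## 5. Proofs of Theorem 4.3 and Lemmas 4.7 and 4.8.

### 5.1. Proof of Theorem 4.3.

*Step 1: the energy estimate.* We adapt [6, Lemma 4.6] to a different inner product. Put $\bar\mu=\mu(1+4\nu)$. Choose $\delta\in(\bar\mu/2,1]$ and $S$ with $\operatorname{He}(SCS^{-1})\ge\delta I$ on the circle.

Multiply (3.3) and (3.4) on the left by $S$, leaving $\varphi^i_k$, $\varphi^{0,i}_k$, $r^i_k$, and $X_k$ unchanged. In this subsection, $E,\zeta,\omega,C$ stand for $SE,S\zeta,S\omega,SCS^{-1}$. Parseval's identity, applied to the truncated sequence $\zeta^i$, gives
$$a^i_k:=\sum_{t=0}^{k-1}\big((\zeta^i_{t+1})^\top E^i_t\varphi^i_t-\delta\|\zeta^i_{t+1}\|^2\big)\ge0.$$

For $k\ge1$ let
$$M_k=\mu\nu\mathcal LX_k\mathcal L,\qquad U^i_k=\zeta^i_{k+1}(\varphi^i_k)^\top/r^i_k,\qquad N^i_k=\omega^i_{k+1}(\varphi^i_k)^\top/r^i_k.$$
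Since $0\le M_k\le4\mu\nu I$ and $\|\varphi^i_k\|^2\le r^i_k$, the Cauchy–Schwarz inequality yields
$$\|M_k\mathbf E_k+\mu\mathbf U_k\|^2\le\bar\mu\Big(\langle\mathbf E_k,M_k\mathbf E_k\rangle+\mu\sum_i\frac{\|\zeta^i_{k+1}\|^2}{r^i_k}\Big).$$
By (3.3), $\zeta^i_{k+1}$ is $\mathscr F_k$-measurable. Hence $V_k=\|\mathbf E_k\|^2+2\mu\sum_ia^i_k/r^i_{k-1}$ satisfies
$$\begin{aligned}\mathbb E(V_{k+1}\mid\mathscr F_k)\le V_k&-(2-\bar\mu)\langle\mathbf E_k,M_k\mathbf E_k\rangle-\mu(2\delta-\bar\mu)\sum_i\frac{\|\zeta^i_{k+1}\|^2}{r^i_k}\\&+\mu^2\,\mathbb E(\|\mathbf N_k\|^2\mid\mathscr F_k).\end{aligned}$$
The last term is summable, because $\sum_k\|\varphi^i_k\|^2/(r^i_k)^a<\infty$ for every $a>1$. By Lemma 2.2, $V_k$ converges and the two negative terms are summable. From now on we work on one sample path, and constants may depend on it.

Since $r^i_k$ is nondecreasing and $\mathbf E_k$ is bounded, (3.3) also gives
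$$\sum_k\frac{\|\varphi^i_k-\varphi^{0,i}_k\|^2+\|E^i_k\varphi^{0,i}_k\|^2}{r^i_k}<\infty.$$
If $r^i_k$ were bounded, this would make $r^{0,i}_k$ bounded. Thus $r^i_k\to\infty$. Kronecker's lemma now gives $r^{0,i}_k/r^i_k\to1$ and $a^i_k/r^i_{k-1}\to0$. In particular, $\|\mathbf E_k\|$ converges, and $r^i_k$ is comparable to $R_k$.

*Step 2: the limit is zero.* Let $\gamma_k=\sum_i\|\varphi^i_k\|^2/r^i_k$, and let $\mathbf E^\perp_k$ be $\mathbf E_k$ minus its network average. By Assumption 4.1, the diagonal entries of $X_k$ are comparable to $\gamma_k$. Step 1 therefore shows that
$$D_k=\gamma_k\|\mathbf E^\perp_k\|^2+\sum_i\frac{\|\zeta^i_{k+1}\|^2+\|E^i_k\varphi^{0,i}_k\|^2}{r^i_k}$$
is summable.

Let $t_l$ be the first time with $R_k\ge\exp(l^{3/2})$. Put $I_l=(t_{l-1},t_l]$ and $d_l=\sum_{k\in I_l}D_k$. By Assumption 4.3, $R_{t_l}$ is comparable to $\exp(l^{3/2})$. Thus, for large $l$,
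$$\frac12\le\sum_{k\in I_l}\gamma_k\le\sum_i\log\frac{r^i_{t_l}}{r^i_{t_{l-1}}}=O(l^{1/2}).$$

The series $\sum_k(r^i_k)^{1/4}N^i_k$ has summable conditional variances and converges a.s. Sums of $N^i_k$ over subintervals of $I_l$ are therefore $O(R_{t_{l-1}}^{-1/4})$. Also, $\|M_k\mathbf E_k\|+\|\mathbf U_k\|=O(\sqrt{\gamma_kD_k})$. Hence the squared oscillation of $\mathbf E_k$ on $I_l$ is $O(\varepsilon_l)$, where $\varepsilon_l=l^{1/2}d_l+l^{-3}$.

At some time in $I_l$ we have $\|\mathbf E^\perp_k\|^2\le2d_l$. Let $G_l$ be the network average of the errors at that time. Then $\|E^i_k-G_l\|^2=O(\varepsilon_l)$ throughout $I_l$, and so
$$\sum_{k\in I_l}\sum_i\|G_l\varphi^{0,i}_k\|^2=O(R_{t_l}\varepsilon_l).$$
By Assumption 4.3, the left side is at least $(cR_{t_l}l^{-1/2}-O(R_{t_{l-1}}))\|G_l\|^2$ for some $c>0$. It follows that $\|\mathbf E_{t_l}\|^2=O(ld_l+l^{-5/2})$. Since $\sum d_l<\infty$, we have $\liminf ld_l=0$. The limit of $\|\mathbf E_k\|$ is therefore zero. ∎

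### 5.2. Averaging the linearized coefficients.

For the rest of this section, $C$ is stable, the inputs are slowly switched, and Assumption 4.4 holds. The strong law of large numbers gives
$$r^{0,i}_k/k-\rho_i(\log k)\to0\quad\text{a.s.}\tag{5.1}$$

Set $\varphi^{0,i}_k=0$ for $k<0$. For a fixed $E\in\mathbb R^{d\times m}$ define
$$\xi^i_{k+1}(E)=\sum_{s\ge0}H_sE\varphi^{0,i}_{k-s},\qquad\psi^i_k(E)=\operatorname{col}\{0,\xi^i_k(E),\dots,\xi^i_{k-r+1}(E)\}.$$
With $\rho_i=\rho_i(\log k)$, put
$$\mathcal K^i_kE=-\frac1{\rho_i}\big(\xi^i_{k+1}(E)(\varphi^{0,i}_k)^\top+\omega^i_{k+1}\psi^i_k(E)^\top\big),$$
$$\tilde X_k=\operatorname{diag}\big(\mathcal A^Q\operatorname{col}_i\{\|\varphi^{0,i}_k\|^2/\rho_i\}\big).$$

We say that a uniformly bounded random sequence $J_k$ *has average* $\bar J$ if $\bar J$ is deterministic, bounded, and $T$-periodic, and
$$\sum_k\Big(\frac{J_k}k-\int_{\log k}^{\log(k+1)}\bar J(\tau)\,d\tau\Big)\quad\text{converges a.s.}\tag{5.2}$$

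**Lemma 5.1.** *The sequence $\tilde X_k$ has average $X(\tau)$. The sequences $\rho_i^{-2}\omega^i_{k+1}(\varphi^{0,i}_k)^\top$ and $E\mapsto(\varphi^{0,i}_{k+1})^\top\psi^i_{k+1}(E)$ have average zero. The sequence $\mathcal K^i_k$ has average*
$$[B,F_1,\dots,F_r]\longmapsto-\frac1{\rho_i}[\mathcal H_iB,F'_1,\dots,F'_r],\qquad F'_a=\sum_{s=0}^{a-1}H_sF_{a-s}.\tag{5.3}$$

*Proof.* Each entry of these sequences is a sum of deterministic coefficients times products of at most two noise entries, taken at fixed lags from $k$. The coefficients decay geometrically in the lag, uniformly in $k$. After centering, each product is a bounded martingale difference sequence for a shifted filtration. Doob's and Minkowski's inequalities give
$$\Big\|\sup_{k'\ge k}\Big\|\sum_{t=k}^{k'}\frac{J_t-\mathbb EJ_t}t\Big\|\Big\|_{L^2}=O(k^{-1/2}).$$
The centered series thus converges a.s.

In $\mathbb EJ_k$, replace $\phi^i_{k-s}$ by $f_i(\log k,k-s)$ and disregard the zero initial conditions. The term containing $H_s$ changes only within $O(s+1)$ steps of time zero or of a switching time. The switching times grow geometrically, so the resulting change in (5.2) is absolutely summable.

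What remains has the form $G(\log k,k)$. The function $G$ is periodic in both arguments and piecewise Lipschitz in the first. Let $\bar J$ be its mean over the second argument. A block of $N_0$ consecutive terms contributes $O(k^{-2})$ to (5.2), or $O(k^{-1})$ if it contains a switch. These contributions are summable. The stated averages follow from independence and $\mathbb E\omega^i_k(\omega^i_k)^\top=I$, because $\xi^i_k$ involves only noise up to time $k-1$. ∎

### 5.3. Proof of Lemma 4.7.

We show that changing one late noise entry destroys convergence, and that this cannot happen throughout an event of positive probability.

*Step 1: uniform convergence on an event.* On $\{\mathbf E_k\to0\}$, equation (3.3) and boundedness of the signals give
$$\|\zeta^i_{k+1}\|\le o(1)\big(1+\max_{t\le k}\|\zeta^i_t\|\big).$$
Hence $\zeta^i_k$ is bounded and tends to zero. By (5.1), also $r^i_k/k-\rho_i(\log k)\to0$.

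Suppose that $\mathbb P(\mathbf E_k\to0)>0$, and work on the product space of the noise entries. By Egorov's theorem, there is an event $\Omega_0$ of positive probability on which these limits, and the series in Lemma 5.1, converge uniformly.

*Step 2: choice of the noise entry.* Let $\ell$ be a possibly complex left eigenvector of the monodromy of (4.2), with eigenvalue of modulus greater than one. For each $i$, the vectors $f_i(0,t)$ span $\mathbb R^p$. We can therefore choose a sensor $i_*$, a coordinate vector $e_c\in\mathbb R^d$, and a phase $t_*$ with the following property: $\ell$ does not vanish on the tuple equal to $e_cf_{i_*}(0,t_*)^\top$ at $i_*$ and zero elsewhere.

For a large integer $l_0$, let $k_0$ be the first integer not below $e^{l_0T}$ that is congruent to $t_*$ modulo $N_0$. Put $k_l=\lceil e^{(l_0+l)T}\rceil$ for $l\ge1$. We claim that, for all large $l_0$,
$$\text{no two points of }\Omega_0\text{ differ only in entry }c\text{ of }\omega^{i_*}_{k_0+1}.\tag{5.4}$$

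Suppose that two points differ only there, by $\eta\ne0$. Use a prime for the second point and $\Delta$ for the first minus the second. There is $\varepsilon\ge1/k_0$, tending to zero as $l_0\to\infty$, that bounds all the errors and series tails of Step 1 on $\Omega_0$ from time $k_0-r$ on. The constants below do not depend on $l_0$, $\eta$, or the two points.

*Step 3: the difference equation.* Choose $\varrho\in(0,1)$ with $\sum_s(1+s)\varrho^{-s}\|H_s\|<\infty$. Define
$$Z_k=(\Delta E^i_k,\ \Delta r^i_k/k)_{i\le n},\qquad\bar Z_k=\max_{t\le k}\|Z_t\|,\qquad\sigma_k=\bar Z_k+|\eta|\varrho^{k-k_0}.$$
All differences vanish up to time $k_0$, and $\sigma_{k-s}\le\varrho^{-s}\sigma_k$. From (3.3),
$$\Delta\zeta^i_{k+1}=\sum_{s=0}^{k-k_0}H_s\big(\Delta E^i_{k-s}\,\varphi^i_{k-s}+(E^i_{k-s})'\,\Delta\varphi^i_{k-s}\big).\tag{5.5}$$
The nonzero blocks of $\Delta\varphi^i_k$ are recent values of $\Delta\zeta^i+\Delta\omega^i$, and $\|(E^i_k)'\|\le\varepsilon$. For small $\varepsilon$, induction in (5.5) gives $\Delta\zeta^i_{k+1}=O(\sigma_k)$ and $\Delta\varphi^i_{k+1}=O(\sigma_k)$.

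It follows that $\Delta(1/r^i_k)$ and $\Delta X_k$ are $O(\sigma_k/k)$. Equation (3.4) and the recursion for $r^i_k$ then yield $Z_{k+1}-Z_k=O(\sigma_k/k)$. In particular, $\Delta E^i_k-\Delta E^i_{k-s}=O(s\varrho^{-s}\sigma_k/k_0)$. Returning to (5.5), we find
$$\Delta\zeta^i_{k+1-a}=\xi^i_{k+1-a}(\Delta E^i_k)+O(\varepsilon\sigma_k),\qquad0\le a\le r.$$

Substituting this in the two recursions gives
$$Z_{k+1}=\Big(I+\frac{J_k}k\Big)Z_k+\iota_k+O\Big(\frac{\varepsilon\sigma_k}k\Big),\qquad k\ge k_0.\tag{5.6}$$
Here $J_k$ is evaluated at the first point and maps $(E^i,u^i)_{i\le n}$ to the tuple with components
$$\mu\mathcal K^i_kE^i+\frac{\mu u^i}{\rho_i^2}\omega^i_{k+1}(\varphi^{0,i}_k)^\top-\mu\nu(\mathcal L\tilde X_k\mathcal L\,\mathbf E)^i,\qquad-u^i+2(\varphi^{0,i}_{k+1})^\top\psi^i_{k+1}(E^i).$$
The term $\mathcal L(\Delta X_k)\mathcal L\mathbf E'_k$ belongs to the remainder in (5.6).

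The impulse $\iota_k$ collects the other terms that contain $\Delta\omega$ explicitly. It is $O(|\eta|/k_0)$ and vanishes for $k>k_0+r$. Since the inputs are deterministic, its component in the first $p$ columns of the errors is nonzero only at time $k_0$ and sensor $i_*$. There it equals
$$-\mu\eta\,e_cf_{i_*}(0,t_*)^\top/r^{i_*}_{k_0}.\tag{5.7}$$

*Step 4: growth of the difference.* By Lemma 5.1, $J_k$ has an average $\bar J$. The first $p$ columns of $\dot Z=\bar JZ$ form the closed subsystem (4.2). Thus $\ell$, extended by zero, is a left eigenvector of the monodromy $\mathcal M$ of $\dot Z=\bar JZ$.

Put $Y_0=\sum_k\iota_k$ and $Y_l=Z_{k_l}$ for $l\ge1$. By (5.7), both $|\ell(Y_0)|$ and $\|Y_0\|$ are comparable to $|\eta|/k_0$. Variation of constants in (5.6), together with Lemma 2.1, gives
$$Y_{l+1}=\mathcal MY_l+O(\varepsilon)\big(\bar Z_{k_{l+1}}+\|Y_0\|\big),$$
$$\bar Z_{k_{l+1}}\le O(1)\max_{l'\le l}\|Y_{l'}\|+O(\varepsilon)\bar Z_{k_{l+1}}.$$
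For small $\varepsilon$ we conclude that
$$\|Y_{l+1}-\mathcal MY_l\|\le K\varepsilon\max_{l'\le l}\|Y_{l'}\|,\qquad l\ge0.\tag{5.8}$$

Write $Y=Y^++Y^-$ according to the spectral subspaces of $\mathcal M$ outside and inside the closed unit disc. Choose norms on them and numbers $a>b>1$ such that $\|\mathcal MY^+\|\ge a\|Y^+\|$ and $\|\mathcal MY^-\|\le b\|Y^-\|$. Use the maximum of these norms on the whole space, adjusting $K$.

Since $\ell(Y^-)=0$, we have $\|Y^+_0\|\ge c_0\|Y_0\|>0$ for a fixed $c_0\in(0,1]$. Whenever $\|Y^+_l\|\ge c_0\max_{l'\le l}\|Y_{l'}\|$, inequality (5.8) implies
$$\|Y^+_{l+1}\|\ge(a-K\varepsilon/c_0)\|Y^+_l\|,\qquad c_0\|Y^-_{l+1}\|\le(b+K\varepsilon)\|Y^+_l\|.$$
For small $\varepsilon$ we have $a-K\varepsilon/c_0>b+K\varepsilon>1$. The hypothesis then propagates, and $\|Y_l\|\to\infty$. But $Z_k\to0$, because both points belong to $\Omega_0$. This proves (5.4).

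*Step 5: resampling.* Obtain $\omega'$ from the noise sequence $\omega$ by independently resampling the entry in (5.4). Then $\pi_0=\mathbb P(\omega'\ne\omega)>0$ does not depend on $l_0$. Choose an event $\Omega_1$, determined by finitely many entries, with $2\mathbb P(\Omega_0\triangle\Omega_1)<\pi_0\mathbb P(\Omega_1)$. For large $l_0$ it does not involve the resampled entry, so
$$\mathbb P(\omega\in\Omega_0,\ \omega'\in\Omega_0,\ \omega\ne\omega')\ge\pi_0\mathbb P(\Omega_1)-2\mathbb P(\Omega_0\triangle\Omega_1)>0.$$
This contradicts (5.4). ∎

### 5.4. Proof of Lemma 4.8.

Write the coupling as $\mu\nu'X_k\mathcal L$, where $\nu'\in\{0,\nu\}$. For periodic inputs, $\rho_i$ is constant and $X(\tau)=I$. By Lemma 5.1, the maps
$$(J_k\mathbf E)^i=\mathcal K^i_kE^i-\nu'(\tilde X_k\mathcal L\mathbf E)^i$$
have a constant average $\bar J$.

We first check that $\bar J$ is Hurwitz. The matrix $\mathcal H_i$ is the integral of $\operatorname{Re}H[\lambda]$ against the spectral measure of the input, so it is dominant. Hence $\operatorname{diag}\{\mathcal H_i/\rho_i\}+\nu'\mathcal L\otimes I_d$ is dominant too. This handles the $B$ components. By (5.3), the $F$ components form a block triangular system with negative definite diagonal blocks $-(\operatorname{diag}\{1/\rho_i\}+\nu'\mathcal L)$. We may therefore use a norm for which $\|I+h\bar J\|\le1-2ch$ for all small $h>0$, with some $c>0$.

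Fix a noise path on which (5.1) and Lemma 5.1 hold and $\sum_{t\le k}\omega^i_{t+1}(\varphi^{0,i}_t)^\top=o(k)$. Almost every path has these properties. Let $\varepsilon>0$ be small. The constants below are deterministic and independent of $\mu$ and $\varepsilon$.

Until $\|\mathbf E_t\|$ first exceeds $\varepsilon$, equation (3.3) gives $\zeta^i_{t+1}=O(\varepsilon)$, and the increments of $\mathbf E_t$ are $O(\mu)$. There is also a time $k_*$, depending only on the path and $\varepsilon$, such that $r^i_t/t=\rho_i+O(\varepsilon)$ for $t\ge k_*/2$ before this exit. The increments are then $O(\mu/t)$. For $t\ge k_*$, freezing $E^i_t$ in (3.3) gives
$$\zeta^i_{t+1-a}=\xi^i_{t+1-a}(E^i_t)+O(\varepsilon\|\mathbf E_t\|+1/t),\qquad0\le a\le r.$$
With $N^i_t=\omega^i_{t+1}(\varphi^{0,i}_t)^\top/r^i_t$, it follows that
$$\mathbf E_{t+1}=\mathbf E_t+\frac\mu tJ_t\mathbf E_t-\mu\mathbf N_t+\frac\mu tO(\varepsilon\|\mathbf E_t\|+1/t).$$

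Over subintervals of $[k,2k]$, the sums of $(J_t-\bar J)/t$ and of $\mathbf N_t$ are bounded by numbers $\varepsilon_k\to0$ that depend only on the path. For $\mathbf N_t$ this follows by summation by parts, since $1/r^i_t$ is nonincreasing and $O(1/t)$. We may take $\varepsilon_k\ge1/k$.

Gronwall's inequality shows that $\mathbf E_t$ moves by $O(\mu)(\|\mathbf E_k\|+\varepsilon_k)$ on $[k,2k]$, up to and including the exit time. In the absence of an exit, summing the recursion gives
$$\mathbf E_{2k}=\big(I+\mu(\log2)\bar J\big)\mathbf E_k+\mu\,O\big((\mu+\varepsilon)\|\mathbf E_k\|+\varepsilon_k\big).$$
Fix a sufficiently small deterministic $\varepsilon$. For small $\mu$ we obtain
$$\|\mathbf E_{2k}\|\le(1-c\mu)\|\mathbf E_k\|+K\mu\varepsilon_k.\tag{5.9}$$

Increase $k_*$ so that $K\varepsilon_k\le c\varepsilon/2$ for $k\ge k_*$. If $\|\mathbf E_0\|\le\varepsilon/4$ and $\mu$ is small in terms of $k_*$, then $\|\mathbf E_t\|\le\varepsilon/2$ for $t\le k_*$. By induction, the norm is at most $\varepsilon/2$ at the times $2^lk_*$ and at most $\varepsilon$ between them. No exit occurs, and (5.9) gives $\mathbf E_t\to0$.

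Thus, on almost every path, convergence holds for all sufficiently small $\mu$. Dominated convergence completes the proof. ∎

## 6. Examples.

The following examples are exact calculations.

*Example* 6.1 (first-order noise). For $C=I+C_1z$, the minimum in Definition 4.1 is one minus the numerical radius of $SC_1S^{-1}$. That radius lies between the spectral radius $\operatorname{spr}(C_1)$ and the norm, and a real similarity can bring the norm arbitrarily close to $\operatorname{spr}(C_1)$. Hence
$$\delta(C)=1-\operatorname{spr}(C_1).$$
Theorem 4.3 therefore covers every stable first-order noise model for small $\mu$. For $C_1=\begin{bmatrix}0&a\\0&0\end{bmatrix}$ with $|a|\ge2$, the SPR assumption of [6] fails at all step sizes, although $\delta(C)=1$.

*Example* 6.2 (eigenvalues do not decide convergence). Let
$$C(z)=I+az\begin{bmatrix}1\\z\end{bmatrix}\begin{bmatrix}z&-1\end{bmatrix},\qquad a\in\mathbb R.$$
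The second term is nilpotent. Both eigenvalues of $C(z)$ equal one for every $z$, as they do for white noise.

Normalize $|\det S|=1$ and put $v=(1,z)^\top$. On the circle, $S(C-I)S^{-1}$ is nilpotent with norm $|a|\|Sv\|^2$. Its Hermitian part therefore has eigenvalues $\pm|a|\|Sv\|^2/2$. The mean of $\|Sv\|^2$ is $\operatorname{Tr}(S^\top S)\ge2$, and $S=I$ gives the constant value $2$. Hence $\delta(C)=1-|a|$. With $p\ge2$, small steps guarantee consistency under Assumptions 4.1–4.3 when $|a|<1$, and no step size does when $|a|>1$.

*Example* 6.3 (three sensors). On the three-node path with edge weights $1/3$,
$$9\mathcal L^2=\begin{bmatrix}2&-3&1\\-3&6&-3\\1&-3&2\end{bmatrix}.$$
Take
$$G_1=\begin{bmatrix}1/16&0\\-19&20\end{bmatrix},\qquad G_2=\begin{bmatrix}30&-29\\0&1/4\end{bmatrix},\qquad G_3=\begin{bmatrix}2&17/10\\0&1/10\end{bmatrix}.$$
The vector $(16,15,11,12,0,10)^\top$ lies in the kernel of $\operatorname{diag}\{G_i\}+9\mathcal L^2\otimes I_2$. The matrices $A_i=(G_i-I/20)/9$ are triangular and dominant, and they satisfy (4.5) with $\gamma=1/180$. They provide explicit data for the construction in Theorem 4.6.

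## 7. Concluding remarks.

The positive-real assumption of [6] can be relaxed by an arbitrary constant change of inner product on the output space. For stable noise polynomials and $p\ge\min\{d,2\}$, no further relaxation is possible at small step sizes, except perhaps on the boundary $\delta(C)=0$. This remains true for bounded signals that excite every sensor persistently. The squared Laplacian can also destroy local convergence that both isolated sensors and ordinary consensus retain.

We have not settled the boundary $\delta(C)=0$, the exact class of noise models when $p=1<d$, or the largest admissible step size when $\delta(C)>0$. The positive statement in Theorem 4.6(ii) is local. It would also be useful to know how many sensors Theorem 4.4(ii) requires.
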